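# Global Identification and Root-$n$ Inference for Heteroscedastic Neural Simultaneous Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcomes that determine one another can be disentangled without instruments when the variances of their shocks respond differently to covariates. Tanaka (2026) showed that a neural quasi-likelihood identifies two such interactions locally and in the population, assuming that the neural profile matches the unrestricted profile to second order. This paper dispenses with that assumption. For any number of equations, the true coefficients maximize the neural criterion globally even if the variance network is misspecified, provided that the means are represented, each equation has a free scale, and all equations use the same variance class. An explicit separation index gives a global quadratic margin and, for sufficiently wide mean networks, characterizes identification. We then prove a quadratic expansion of the *sample* profile. For conditionally independent shocks with smooth densities, and with a linear block in the means, the jointly trained estimator is asymptotically normal at the root-$n$ rate. No sample splitting is used, no convergence rate is required of the variance networks, and their size may be almost linear in the sample size. When they are consistent, the quasi-likelihood ratio is asymptotically chi-squared. With $J$ covariates, the variances need no smoothness and the means need Hölder smoothness above $J/4$, a threshold that no estimator can lower.

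**Keywords:** simultaneous equations, heteroscedasticity, neural networks, profile likelihood, misspecification

## 1 Introduction

Prices and quantities, or policies and their targets, are often set within the same observation window. Regressing one such outcome on another then mixes the two directions of influence. This paper considers the system

$$
y_{ki}=\sum_{j\ne k}\gamma_{kj}\,y_{ji}+f_{k0}(x_i)+\varepsilon_{ki},\qquad k=1,\dots,p,
\tag{1}
$$

in which the shocks are uncorrelated given $x_i$ and have unknown conditional variances $g_{k0}(x_i)$. The targets are the interaction coefficients $\gamma_{kj}$.

For $p=2$, Tanaka [1] fits the means and variances by neural networks and maximizes a diagonal Gaussian quasi-likelihood. Theorem 1 of that paper states that the neural population profile has the local curvature $I_\gamma^*$ of the unrestricted profile, so that the true coefficients are a strict local maximizer. It assumes that all four networks are correctly specified (N1), that the two profiles agree up to $o(\|h\|^2)$ at distance $\|h\|$ from the truth (N2), and that equivalent weights form a nondegenerate manifold (N3). Inference is left open there.

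Two difficulties stand in the way of a stronger result. A false coefficient produces residual variances that are mixtures of the true ones, and a given network need not represent these mixtures. Moreover, a trained network depends on the very observations from which the score is computed.

We obtain three results. First, Theorem 1 gives global identification for any $p$ under second-moment restrictions. Conditions (N2) and (N3) are dropped, and the variance network may be incorrect. For the unmodified architecture of [1], correct specification and nonproportional variances already give a global quadratic margin (Corollary 1).

Second, Theorem 2, our main result, establishes the curvature for the sample criterion, and with it root-$n$ normality and chi-squared confidence regions. It allows growing, nonconvex network classes whose variance fits converge arbitrarily slowly. The key observation is that, at each candidate coefficient, the networks of an equation see the data only through the covariates and that equation's own residual. Conditioning on these variables takes the place of sample splitting.

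Third, Corollary 2 and Proposition 2 locate the smoothness threshold for root-$n$ estimation in this model and show that the jointly trained estimator reaches it.

Identification from variance changes goes back to Rigobon [2]. Milunovich [3] gives a recent unified account, and moment-based methods appear in [4, 5, 6]. Milunovich and Yang [7] developed the quasi-likelihood theory for parametric variance models, and Sims [8] studied robustness to misspecified variance regimes. Pham and Cardoso [9] used the same likelihood for source separation. The step from a superadditive scale functional to a log-determinant contrast is due to Pham [10]. We apply it to the functional generated by an arbitrary variance class, and add the separation index, the margin, and the curvature.

The sample result belongs to the theory of profile likelihood. The expansion of Murphy and van der Vaart [11] uses least favorable submodels and Donsker conditions. Inference with in-sample neural fits usually relies on $o(n^{-1/4})$ nuisance rates [12] or on algorithmic stability [13], whereas cross-fitting [14] changes the estimator. Robinson [15] handled nonsmooth variances in linear regression by nearest-neighbor weights. Our conditioning argument extends one that Shah and Peters [16] use under exact conditional independence. That property holds here at the true coefficient but generally fails nearby, so the argument must be made quantitative and uniform. The product of approximation errors in our bias bound is familiar from series regression [17], and the interpolation step is related to the convexity lemma [18].

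Section 2 treats the population criterion, Section 3 treats the sample criterion, and Section 4 concludes. All proofs are collected in Appendix A.

## 2 Method

### 2.1 Structural model and network classes

Fix $p\ge2$. Let $\Gamma(\gamma)$ have unit diagonal and off-diagonal entries $-\gamma_{kj}$, and put $\Gamma_0=\Gamma(\gamma_0)$. The observations are independent copies of $(x,y)$, where $\Gamma_0y=f_0(x)+\varepsilon$. As in [1], the parameter region is

$$
\mathcal G=\{\gamma:\max_{k\ne j}|\gamma_{kj}|\le\bar\gamma\},\qquad \bar\gamma<1,
$$

and a causal reading of $\gamma_0$ additionally requires the equations to be invariant under intervention.

Let $\mathcal F_k$ be a class of mean networks and $\mathcal U$ a class of positive variance networks. Let $\mathcal V$ be a linear space of fixed features, possibly $\{0\}$. Equation $k$ is fitted with

$$
\text{mean }\ \sigma_k(f_k+v_k),\qquad \text{variance }\ \sigma_k^2g_k,
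$$

where $\sigma_k>0$, $f_k\in\mathcal F_k$, $v_k\in\mathcal V$, and $g_k\in\mathcal U$. The equations share the class $\mathcal U$ but have separate weights. The architecture of [1] corresponds to $\sigma_k=1$ and $\mathcal V=\{0\}$.

### 2.2 Population risk, profiling, and assumptions

Let $\eta$ collect the nuisance components. Up to a constant, the quasi-log-likelihood is

$$
\ell(\gamma,\eta)=\log|\det\Gamma(\gamma)|-\frac12\sum_{k=1}^p\left[\log(\sigma_k^2g_k)+\frac{\{(\Gamma(\gamma)y)_k-\sigma_k(f_k+v_k)\}^2}{\sigma_k^2g_k}\right].
$$

With $\mathbb P_n$ denoting the sample average, the population and sample profiles are

$$
Q(\gamma)=\sup_\eta \mathrm E\,\ell(\gamma,\eta),\qquad Q_n(\gamma)=\sup_\eta\mathbb P_n\ell(\gamma,\eta).
$$

Both are set to $-\infty$ when $\Gamma(\gamma)$ is singular.

**Assumption 1 (Structural primitives).**

- (S1) $\gamma_0$ is interior to $\mathcal G$, and $\Gamma_0$ is nonsingular.
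- (S2) $\mathrm E(\varepsilon\mid x)=0$ and $\operatorname{Var}(\varepsilon\mid x)=\operatorname{diag}\{g_{10}(x),\dots,g_{p0}(x)\}$.
- (S3) $0<g_{k0}<\infty$, $\mathrm E|\log g_{k0}|<\infty$, and $\rho_{jk}:=g_{j0}/g_{k0}\le C_\rho$ for all $j,k$.

For a positive function $u$ of $x$, define

$$
L(g;u)=\mathrm E(\log g+u/g),\qquad N(u)=\inf_{g\in\mathcal U}\mathrm E(u/g)\exp(\mathrm E\log g).
$$

Throughout, $\mathrm E|\log g|<\infty$ for $g\in\mathcal U$, and $N_k:=N(g_{k0})$ is finite. Jensen's inequality gives $N(u)\ge\exp(\mathrm E\log u)$. If $\mathcal U^+$ denotes the positive multiples of members of $\mathcal U$, minimizing over the multiple gives

$$
\inf_{g\in\mathcal U^+}L(g;u)=1+\log N(u).
\tag{2}
$$

As an infimum of positive linear functionals, $N$ is monotone, homogeneous of degree one, and superadditive. Put $u_k=g_{k0}/N_k$. The *separation index* is

$$
\kappa=\min_{j\ne k}\kappa_{jk},\qquad \kappa_{jk}=N(u_j+u_k)-2\ge0.
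$$

We say that the variance fit of equation $k$ *has limit* $\bar g_k$ if $\mathrm E|g_{k0}/g^{(m)}-g_{k0}/\bar g_k|\to0$ for every minimizing sequence $g^{(m)}\in\mathcal U^+$ of $L(\cdot;g_{k0})$. This concerns functions and places no uniqueness requirement on weights.

To describe curvature, write $\Gamma(\gamma_0+h)=\Gamma_0-H$ and let $T_{kj}(h)=(H\Gamma_0^{-1})_{kj}$ for $k\ne j$. Define the symmetric matrix $I_\gamma$ by

$$
h^\top I_\gamma h=\sum_{k<j}\{\tau_{kj}T_{kj}(h)^2+2T_{kj}(h)T_{jk}(h)+\tau_{jk}T_{jk}(h)^2\},\qquad \tau_{kj}=\mathrm E(g_{j0}/\bar g_k).
\tag{3}
$$

When $\bar g_k=g_{k0}$ for all $k$, we write $I_\gamma^*$. For $p=2$ this is the matrix in [1]:

$$
I_\gamma^*=\frac1{(\det\Gamma_0)^2}\begin{pmatrix}\mathrm E\rho_{12}^{-1}&1\\1&\mathrm E\rho_{12}\end{pmatrix}.
$$

### 2.3 Identification of the interactions

We first relate $\kappa$ to the approximation error of the variance class and to the strength of heteroscedasticity. These are measured by

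$$
\Delta_k=\log N_k-\mathrm E\log g_{k0}=\inf_{g\in\mathcal U^+}\mathrm E\Big(\frac{g_{k0}}g-1-\log\frac{g_{k0}}g\Big)
$$

and

$$
\vartheta_{jk}=\mathrm E\log\cosh\frac{\log\rho_{jk}-\mathrm E\log\rho_{jk}}2 .
$$

The latter is positive exactly when $\rho_{jk}$ is not almost surely constant.

**Proposition 1 (Separation by an imperfect variance network).** *Let Assumption 1 hold.*

*(a) $\kappa_{jk}=0$ if and only if a single sequence in $\mathcal U$ approaches the infimum in both $N(g_{j0})$ and $N(g_{k0})$.*

*(b) $1+\kappa_{jk}/2\ge\exp\{\vartheta_{jk}-\max(\Delta_j,\Delta_k)\}$.*

*(c) If $\Delta_k=0$, the variance fit of equation $k$ has limit $g_{k0}$.*

Appendix A.1 contains the proof.

**Theorem 1 (Global neural identification).** *Let Assumption 1 hold, and suppose that $cf_{k0}\in\mathcal F_k+\mathcal V$ for all $c>0$ and all $k$. The class $\mathcal U$ need not contain or approximate the true variances.*

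*(i) For a constant $c_*>0$ depending only on $p$, $\bar\gamma$, and $C_\rho$,*

$$
Q(\gamma_0)-Q(\gamma)\ge c_*\kappa\,\|\gamma-\gamma_0\|^2\qquad\text{for all }\gamma\in\mathcal G.
$$

*Suppose further that each $\mathcal F_k+\mathcal V$ contains all linear combinations of $f_{10},\dots,f_{p0}$.*

*(ii) $\gamma_0$ is the unique maximizer if and only if $\kappa>0$. If $\kappa=0$, it is not even an isolated maximizer.*

*(iii) If the variance fits have limits $\bar g_k$, then*

$$
Q(\gamma_0+h)-Q(\gamma_0)=-\tfrac12h^\top I_\gamma h+o(\|h\|^2),
$$

*and $I_\gamma\succ0$ when $\kappa>0$. If all $\Delta_k$ vanish, the expansion holds with $I_\gamma^*$.*

Appendix A.2 contains the proof.

The first hypothesis on the means holds when $\mathcal F_k$ contains $f_{k0}$ and has an unrestricted linear output layer. The second holds, with $\mathcal V=\{0\}$, when such networks of a common depth are made $p$ times wider. By Proposition 1(b), a finite variance network with $\max_k\Delta_k<\min_{j\ne k}\vartheta_{jk}$ then identifies $\gamma_0$ exactly, with no approximation bias.

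The free scale cannot simply be omitted. Let $p=2$ and $\sigma_k=1$, and suppose that the best fit at $\gamma_0$ uses the true means and the variances $g_1,g_2$. If $\mathrm E(y_2^2/g_1)<\infty$, the derivative of $\mathrm E\ell$ in $\gamma_{12}$ at that point is

$$
\gamma_{21,0}\{\mathrm E(g_{10}/g_1)-1\}/\det\Gamma_0.
$$

It is nonzero, for example, when $\gamma_{21,0}\ne0$ and the variance floor exceeds $g_{10}$. Under correct specification, however, no modification is needed.

**Corollary 1 (The original architecture).** *Let Assumption 1 hold, fix $\sigma_k=1$ and $\mathcal V=\{0\}$, and profile over any set of networks containing the true means and variances. Then Theorem 1(i) holds with $\kappa$ replaced by $2\min_{j\ne k}(e^{\vartheta_{jk}}-1)$, and*

$$
Q(\gamma_0+h)-Q(\gamma_0)\le-\tfrac12h^\top I_\gamma^*h+o(\|h\|^2).
$$

The proof is also in Appendix A.2. The local inequality uses only the nonsingularity part of (S1). Thus the identification conclusion of [1, Theorem 1] needs neither (N2), nor (N3), nor differentiability in the weights, and on $\mathcal G$ it is global.

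## 3 Learning from a sample

### 3.1 Sampling and network assumptions

The network classes now depend on $n$. The law of the data may also depend on $n$, but $p$, $\bar\gamma$, $C_0$, $g_{\min}$, and $g_{\max}$ do not. We suppress the index $n$ where possible.

**Assumption 2 (Shocks).** Assumption 1 holds, together with the following conditions.

- (D1) $\|\Gamma_0^{-1}\|\le C_0$, $\max|\gamma_{kj,0}|\le\bar\gamma-1/C_0$, and $g_{k0}\ge1/C_0$.
- (D2) Given $x$, the shocks are independent and $\mathrm E\{\exp(|\varepsilon_k|/C_0)\mid x\}\le2$. Each has a conditional density $\pi$ such that $\sqrt\pi$ is absolutely continuous and $\int\{(\sqrt\pi)'\}^2\le C_0$.

The last requirement is bounded Fisher information. It covers Gaussian shocks and the centered $\chi^2(10)$ shocks used in the experiments of [1].

**Assumption 3 (Networks).**

- (A1) *Size.* The classes $\mathcal F_k$ and $\mathcal U$ are parameterized by compact sets of weights, continuously in the supremum norm. Each has a $1/n$-net in that norm with at most $e^{s_n}$ members, where $s_n\ge1$. All $g\in\mathcal U$ satisfy $0<g_{\min}\le g\le g_{\max}$, and
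$$s_n+\dim\mathcal V=o(n).$$
- (A2) *Means.* Each $f_{k0}$ is within $L^2$ distance $b_n$ of $\mathcal V$. There is a function $f_k^\circ$, with $cf_k^\circ\in\mathcal F_k$ for $0\le c\le\log n$, such that $f_{k0}-f_k^\circ$ is within $L^2$ distance $b_n^\circ$ of $\mathcal V$. Moreover,
$$b_n\big(\sqrt n\,b_n^\circ+\sqrt{s_n}\log n\big)\to0.$$
- (A3) *Variances.* $\liminf_n\kappa>0$. There are functions $\bar g_k$, uniformly bounded away from zero and infinity, such that $\mathrm E|1/g^{(n)}-1/\bar g_k|\to0$ whenever $g^{(n)}\in\mathcal U^+$ and $L(g^{(n)};g_{k0})-1-\log N_k\to0$.

Condition (A3) imposes no rate and permits misspecified limits. It holds with $\bar g_k=g_{k0}$ if $\max_k\Delta_k\to0$, however slowly, and the $\vartheta_{jk}$ stay away from zero; see Appendix A.1.

Condition (A2) lets the trained networks and the fixed features compensate for each other. With networks of fixed size that represent the means, one has $b_n^\circ=0$ and typically $s_n=O(\log n)$, so $b_n=o(\log^{-3/2}n)$ suffices. At the other extreme, one can take $f_k^\circ=0$ and $b_n^\circ=b_n$.

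### 3.2 Curvature of the sample profile

Near $\gamma_0$, the residual of equation $k$ is proportional to

$$
r_t=\varepsilon_k+\sum_{j\ne k}t_j\varepsilon_j
$$

for a small $t\in\mathbb R^{p-1}$. The following lemma limits what any network trained on this residual can learn about the other shocks.

**Lemma 1 (Leakage between equations).** *Under Assumption 2, for $j\ne k$, let*

$$
q_t=\mathrm E(\varepsilon_j\mid x,r_t),\qquad q_t'=\mathrm E(\varepsilon_j^2\mid x,r_t)-g_{j0}(x).
$$

*Then $\mathrm Eq_t^2+\mathrm Eq_t^4+\mathrm E(q_t')^2\le C_1\|t\|^2$, where $C_1$ depends only on $p$ and $C_0$.*

Appendix A.3 contains the proof. Define the score $S_n$ by

$$
h^\top S_n=\sqrt n\sum_{k\ne j}T_{kj}(h)\,\mathbb P_n(\varepsilon_k\varepsilon_j/\bar g_k).
$$

**Theorem 2 (Sample curvature and inference).** *Under Assumptions 2 and 3, the eigenvalues of $I_\gamma$ are eventually bounded away from zero and infinity, and the following statements hold.*

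*(i) For some constant $c_{**}>0$,*

$$
\sup_{\gamma\in\mathcal G}\big\{Q_n(\gamma)-Q_n(\gamma_0)+c_{**}\|\gamma-\gamma_0\|^2\big\}=O_p(1/n).
$$

*(ii) For every $\zeta_n\to0$, uniformly over $\|h\|\le\zeta_n$,*

$$
Q_n(\gamma_0+h)-Q_n(\gamma_0)=\frac{h^\top S_n}{\sqrt n}-\frac12h^\top I_\gamma h+o_p\Big(\|h\|^2+\frac1n\Big).
$$

*(iii) Every $\hat\gamma\in\mathcal G$ with $Q_n(\hat\gamma)\ge\sup_{\mathcal G}Q_n-o_p(1/n)$ satisfies*

$$
\sqrt n(\hat\gamma-\gamma_0)=I_\gamma^{-1}S_n+o_p(1).
$$

*If $\bar g_k=g_{k0}$ for all $k$, then, for Gaussian and non-Gaussian shocks alike,*

$$
\sqrt n\,(I_\gamma^*)^{1/2}(\hat\gamma-\gamma_0)\xrightarrow{d}\mathcal N(0,\mathrm{Id}),\qquad
2n\{Q_n(\hat\gamma)-Q_n(\gamma_0)\}\xrightarrow{d}\chi^2_{p(p-1)}.
$$

Appendix A.4 contains the proof.

With consistent variance fits, the curvature matrix of [1] is therefore the inverse asymptotic covariance of the estimator. Level sets of the training profile are asymptotic confidence regions. With misspecified limits, $S_n$ is still a normalized sum of independent centered vectors, and the limit is normal with covariance $\lim I_\gamma^{-1}\operatorname{Var}(S_n)I_\gamma^{-1}$ whenever that limit exists.

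### 3.3 The smoothness threshold

**Corollary 2 (Inference under minimal smoothness).** *Let Assumption 2 hold, and let $x$ have any distribution on $[0,1]^J$. Suppose that the $f_{k0}$ lie in a fixed Hölder ball of order $\alpha>J/4$, that $g_{\min}\le g_{k0}\le g_{\max}$, and that $\operatorname{Var}(\log\rho_{jk})\ge1/C_0$ for $j\ne k$. The variances need only be measurable if the law is fixed. If the law varies with $n$, let them be uniformly Lipschitz.*

*Take $\mathcal V$ to be the piecewise polynomials of degree $\lfloor\alpha\rfloor$ on a regular grid, with $\dim\mathcal V\asymp n/\log n$. Use one-hidden-layer $\tanh$ networks with $W_n$ weights in $[-n,n]$, where*

$$
W_n\to\infty,\qquad W_n=O(n^\theta)\quad\text{for some }\theta<\min(1,2\alpha/J),
$$

*and use the variance link $\min\{g_{\max},\,g_{\min}+\operatorname{softplus}(\cdot)\}$. Then Theorem 2 holds with $\bar g_k=g_{k0}$.*

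The networks may thus always have more than $\sqrt n$ weights. When $\alpha\ge J/2$, every exponent $\theta<1$ is allowed.

For the converse, let $p=2$. Let $\mathcal P_\alpha$ consist of the laws with Gaussian shocks, means in the unit Hölder ball of order $\alpha$, coefficients bounded by $\bar\gamma/2$, and

$$
g_{10}\equiv c'\in[1/2,1],\qquad g_{20}(x)=c''+x_1\ \text{ with }c''\in[1,2],\qquad \operatorname{Var}(x_1)\ge1/20,
$$

where $x_1$ is the first covariate. For $\alpha>J/4$, Corollary 2 applies along every sequence in $\mathcal P_\alpha$.

**Proposition 2 (The threshold cannot be lowered).** *If $4\alpha/(4\alpha+J)<r<1$, then*

$$
\liminf_{n\to\infty}\ \inf_{\tilde\gamma}\ \sup_{P\in\mathcal P_\alpha}P\big(\|\tilde\gamma-\gamma_0\|\ge n^{-r}\big)\ge\frac12,
$$

*where the infimum is over all estimators. In particular, uniform root-$n$ estimation is impossible for $\alpha<J/4$.*

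Appendices A.5 and A.6 contain the proofs. The lower bound adapts the random-bump constructions used for other functionals in [19, 20].

## 4 Conclusion

A neural quasi-likelihood can identify simultaneous interactions without reproducing the unrestricted profile. Given correct means and a free scale, the variance class only has to tell the shocks apart. With a linear block in the means and independent, smooth shocks, the sample profile also has the required curvature, which justifies root-$n$ inference from the jointly trained model.

Theorem 2 uses stronger shock assumptions than Theorem 1, and it concerns global maximization of the unpenalized criterion. It does not cover early stopping or the reweighted gradient updates of [1]. Weak identification and the boundary case $\alpha=J/4$ also remain open.

# Appendix

## A Proofs

Write $A=\Gamma(\gamma)\Gamma_0^{-1}$, with rows $A_k$, and put $G_a=\sum_ja_j^2g_{j0}$ for $a\in\mathbb R^p$. The letter $C$ denotes a constant that may change from line to line.

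### A.1 Proof of Proposition 1

(a) For every $g\in\mathcal U$, both $\mathrm E(u_j/g)e^{\mathrm E\log g}$ and $\mathrm E(u_k/g)e^{\mathrm E\log g}$ are at least one. Their sum tends to two along a sequence exactly when both tend to one.

(b) Let $u_k^*=g_{k0}\exp(-\mathrm E\log g_{k0})$, so that $u_k=e^{-\Delta_k}u_k^*$. The identity

$$
u_j^*+u_k^*=2(u_j^*u_k^*)^{1/2}\cosh\{\tfrac12\log(u_j^*/u_k^*)\}
$$

gives $\mathrm E\log(u_j^*+u_k^*)=\log2+\vartheta_{jk}$. Now use $N(u_j+u_k)\ge\exp\mathrm E\log(u_j+u_k)$.

(c) For every $\epsilon>0$, there is a $C_\epsilon$ such that $|z-1|\le\epsilon+C_\epsilon(z-1-\log z)$ for all $z>0$. Hence, for $g\in\mathcal U^+$,

$$
\mathrm E|g_{k0}/g-1|\le\epsilon+C_\epsilon\{\Delta_k+L(g;g_{k0})-1-\log N_k\}.
$$

This proves (c). Together with (b) and (D1), it also proves the sufficient condition stated after (A3). ∎

### A.2 Proofs of Theorem 1 and Corollary 1

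By (S2), the conditional mean of the squared residual in equation $k$ is at least $G_{A_k}$, with equality when the fitted mean is $A_k^\top f_0$. Thus (2) gives

$$
Q(\gamma)\le\bar Q(\gamma):=\log|\det\Gamma(\gamma)|-\frac12\sum_k\{1+\log N(G_{A_k})\}.
$$

Equality holds at $\gamma_0$. Under the additional hypothesis of (ii) and (iii), it holds everywhere. It therefore suffices to study $\bar Q$.

*Part (i).* We may assume that $\Gamma(\gamma)$ is nonsingular. Obtain $B$ from $A\operatorname{diag}(N_j^{1/2})$ by normalizing its rows to unit length. Homogeneity of $N$ yields

$$
\bar Q(\gamma_0)-\bar Q(\gamma)=-\log|\det B|+\frac12\sum_k\log N\Big(\sum_jB_{kj}^2u_j\Big).
\tag{A.1}
$$

The first term is nonnegative by Hadamard's inequality. For a probability vector $w$,

$$
\sum_jw_ju_j=\sum_jw_j^2u_j+\sum_{j<l}w_jw_l(u_j+u_l).
$$

Superadditivity therefore gives

$$
N\Big(\sum_jw_ju_j\Big)\ge1+\kappa\sum_{j<l}w_jw_l\ge1+\frac\kappa2\big(1-\max_jw_j\big).
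$$

Let $e_k=(1-\max_jB_{kj}^2)^{1/2}$. Monotonicity of $N$ gives $N_j/N_l\le C_\rho$ and $\kappa\le C_\rho^2$. Consequently, (A.1) is at least $\kappa\sum_ke_k^2/C$, with $C$ depending only on $C_\rho$.

It remains to bound row $k$ of $\Gamma(\gamma)-\Gamma_0$ by a multiple of $e_k$. Denote the rows of these two matrices by $\Gamma_k$ and $\Gamma_{0,k}$. Choose $l$ to maximize $|B_{kl}|$, so that $|B_{kl}|\ge p^{-1/2}$. Since $\Gamma_k=\sum_jA_{kj}\Gamma_{0,j}$,

$$
\|\Gamma_k/A_{kl}-\Gamma_{0,l}\|_\infty\le\sum_{j\ne l}|A_{kj}/A_{kl}|\le C_2e_k,\qquad C_2=p\,C_\rho^{1/2}.
$$

Suppose that $C_2e_k<(1-\bar\gamma)/2$. Then the entry of $\Gamma_k$ with the largest modulus is in position $l$, which forces $l=k$. Dividing $\Gamma_k/A_{kk}$ by its $k$th entry gives $\|\Gamma_k-\Gamma_{0,k}\|_\infty\le4C_2e_k$. In the opposite case, $\|\Gamma_k-\Gamma_{0,k}\|_\infty\le2\le4C_2e_k/(1-\bar\gamma)$. Hence

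$$
\bar Q(\gamma_0)-\bar Q(\gamma)\ge c_*\kappa\|\gamma-\gamma_0\|^2.
\tag{A.2}
$$

*Part (ii).* Sufficiency follows from (i). If $\kappa_{jl}=0$, the concave function $w\mapsto N\{wu_j+(1-w)u_l\}$ equals one at $0$, $1/2$, and $1$, and therefore on all of $[0,1]$. Let $B$ be a small nonzero rotation in the $(j,l)$ plane. Rescale the rows of $B\operatorname{diag}(N_k^{-1/2})\Gamma_0$ so that the diagonal entries are one. This defines a point $\gamma\ne\gamma_0$ arbitrarily close to $\gamma_0$ at which (A.1) vanishes.

*Part (iii).* Fix $k$ and let $u=g_{k0}+\sum_{j\ne k}t_j^2g_{j0}$ with $t\ne0$. By (S3), $\mathrm E(g_{j0}/g^{(m)})\to\tau_{kj}$ along every minimizing sequence for $L(\cdot;g_{k0})$. Inserting such a sequence into (2) gives

$$
\log N(u)\le\log N_k+\sum_{j\ne k}\tau_{kj}t_j^2.
$$

Conversely, choose $g^t\in\mathcal U^+$ with $L(g^t;u)\le1+\log N(u)+\|t\|^4$. Since $L(g^t;g_{k0})\le L(g^t;u)$, these functions are minimizing for $L(\cdot;g_{k0})$ as $t\to0$. Also,

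$$
\log N(u)+\|t\|^4\ge\log N_k+\sum_{j\ne k}t_j^2\,\mathrm E(g_{j0}/g^t).
$$

Therefore $\log N(u)=\log N_k+\sum_{j\ne k}\tau_{kj}t_j^2+o(\|t\|^2)$.

For $\gamma=\gamma_0+h$, we have $A=\mathrm{Id}-H\Gamma_0^{-1}$. Set $t_{kj}=A_{kj}/A_{kk}$ for $j\ne k$. Then

$$
t_{kj}=-T_{kj}(h)+O(\|h\|^2),\qquad
\log\frac{\det A}{\prod_kA_{kk}}=-\sum_{k<j}t_{kj}t_{jk}+O(\|h\|^3).
\tag{A.3}
$$

The expansion follows from homogeneity of $N$.

For positive definiteness, scale a minimizing sequence so that $\mathrm E(g_{k0}/g^{(m)})=1$. Then $\exp(\mathrm E\log g^{(m)})\to N_k$. Inserting this sequence into $N(u_j+u_k)$ gives $2+\kappa_{jk}\le1+\tau_{kj}N_k/N_j$. Exchanging $j$ and $k$ and multiplying, we obtain

$$
\tau_{kj}\tau_{jk}\ge(1+\kappa_{jk})^2.
\tag{A.4}
$$

Each block in (3) is thus positive definite when $\kappa>0$. Finally, write $H\Gamma_0^{-1}=T+D$, where $D$ is diagonal and $T$ has zero diagonal. The diagonal of $H=(T+D)\Gamma_0$ vanishes, so $D_{kk}=-(T\Gamma_0)_{kk}$ and $\|h\|\le C\|T\|$. This proves $I_\gamma\succ0$. The last claim of (iii) follows from Proposition 1(c).

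*Corollary 1.* Apply the theorem to the classes of all means and all log-integrable variances. For these classes, $\Delta_k=0$ and $\kappa_{jk}\ge2(e^{\vartheta_{jk}}-1)$. The profile in the corollary is bounded above by the resulting unrestricted profile and equals it at $\gamma_0$. ∎

### A.3 Proof of Lemma 1

Work conditionally on $x$. Let $\pi$ be the density of $\varepsilon_k$, let $e=(\varepsilon_l)_{l\ne k}$, and let $e'$ be an independent copy of $e$. The density of $r_t$ is $\pi_t(z)=\mathrm E_e\pi(z-t^\top e)$. Where it is positive, put

$$
U(e)=\frac{\pi(z-t^\top e)}{\pi_t(z)},\qquad \bar U=\big(\mathrm E_e\sqrt U\big)^2\in(0,1].
$$

For a centered function $Y$ of $e$, Bayes' formula gives $\mathrm E(Y\mid r_t=z)=\mathrm E_e\{Y(U-\bar U)\}$. For $m\ge2$, Hölder's inequality and $\mathrm E_e(U+\bar U)\le2$ give

$$
|\mathrm E(Y\mid r_t=z)|^m
\le2^{m-1}\mathrm E_e\frac{|Y|^m|U-\bar U|^m}{(U+\bar U)^{m-1}}
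\le2^m\,\mathrm E_e\Big\{|Y|^m\big(\sqrt U-\sqrt{\bar U}\big)^2\Big\}.
$$

The last step uses $|U-\bar U|\le U+\bar U$ and $(\sqrt U+\sqrt{\bar U})^2\le2(U+\bar U)$.

By Jensen's inequality, $(\sqrt{U(e)}-\sqrt{\bar U})^2\le\mathrm E_{e'}(\sqrt{U(e)}-\sqrt{U(e')})^2$. By (D2) and the Cauchy–Schwarz inequality,

$$
\int\big\{\sqrt{\pi(z-s)}-\sqrt{\pi(z-s')}\big\}^2dz\le C_0(s-s')^2.
$$

Multiplying by $\pi_t(z)$ and integrating therefore yields

$$
\mathrm E|\mathrm E(Y\mid r_t)|^m\le2^mC_0\|t\|^2\,\mathrm E\big(|Y|^m\|e-e'\|^2\big).
$$

Take $Y=\varepsilon_j$ with $m=2,4$, and $Y=\varepsilon_j^2-g_{j0}(x)$ with $m=2$. The moments on the right are bounded uniformly in $x$. ∎

### A.4 Proof of Theorem 2

Identify variables with their vectors of sample values, and write $\langle u,u'\rangle=\mathbb P_n(uu')$ and $\|u\|_n^2=\langle u,u\rangle$. Stochastic orders are uniform in the displayed parameters, with outer probability used where needed. "With high probability" means with probability tending to one.

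**Step 0: Two maximal bounds.** Consider at most $e^m$ subspaces of $\mathbb R^n$, each of dimension at most $m$ and determined by the covariates, where $m\ge1$. Taking the supremum over nonzero $u$ in their union, we claim that

$$
\sup_u\frac{|\langle\varepsilon_j,u\rangle|}{\|u\|_n}=O_p\Big(\sqrt{\frac mn}\log n\Big),\quad\text{and that it is }o_p(1)\text{ if }m=o(n).
\tag{A.5}
$$

Truncate $\varepsilon_j$ at a level $b$ and recenter it conditionally on $x$. The unit spheres have $1/2$-nets with at most $(5e)^m$ points in total. Conditional Hoeffding bounds show that the truncated part contributes at most $Cb\sqrt{m/n}$ in expectation. By the Cauchy–Schwarz inequality and (D2), the remainder contributes at most $Ce^{-b/C}$. Take $b=C\log n$ for the first claim and $b=(n/m)^{1/4}$ for the second.

Truncation, Hoeffding's inequality, and the nets in (A1) also give uniform laws of large numbers for

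$$
\log g,\qquad \varepsilon_j\varepsilon_l/g,\qquad |c^2/g-1/\bar g_k|,
\tag{A.6}
$$

over $g\in\mathcal U$ and bounded $c$. Indeed, the logarithm of the required net size is $s_n+O(\log n)=o(n)$.

**Step 1: Global approximation.** Choose $\delta_j\in f_{j0}+\mathcal V$ with $\mathrm E\delta_j^2\le b_n^2$. Note that $b_n\to0$ by (A2). For $a\in\mathbb R^p$ and $c=1/\sigma_k$, write

$$
r=a^\top\varepsilon,\qquad D=a^\top\delta-f/c-v,\qquad \omega=c^2/g.
$$

Because $\mathcal V$ is linear, $Q_n(\gamma)=\log|\det\Gamma(\gamma)|-\sum_k\Phi_k(A_k)$, where

$$
\Phi_k(a)=\inf_{c>0,\,f\in\mathcal F_k,\,v\in\mathcal V,\,g\in\mathcal U}\ \frac12\mathbb P_n\{-\log\omega+\omega(r+D)^2\}.
$$

Rescaling $c$ and $v$ shows that $\Phi_k(\lambda a)=\Phi_k(a)+\log\lambda$ for $\lambda>0$. By (D1), it suffices to consider $1/C\le\|a\|\le C$.

At $c=1$ and $f=v=0$, the objective is bounded by a constant with high probability. It is always at least $-\log c+\frac12\log g_{\min}$. We may therefore restrict attention to $c\ge c_0$ for a fixed $c_0>0$.

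Let $f',g'$ be net points within $1/n$ of $f,g$, and define $D'$ with $f'$ in place of $f$. Then $\|D/g-D'/g'\|_n\le C(1+\|D\|_n)/n$. Furthermore, $D'/g'$ lies in one of the at most $e^{2s_n}$ subspaces

$$
\{u/g':u\in\mathcal V+\operatorname{span}(f',\delta_1,\dots,\delta_p)\}.
$$

Hence (A.5) gives $|\langle r,D/g\rangle|\le o_p(1)(1+\|D\|_n)$. By (A.6), twice the objective equals

$$
L(1/\omega;G_a)+c^2\,\mathbb P_n(D^2/g)+c^2o_p(1)(1+\|D\|_n).
$$

This is at least $L(1/\omega;G_a)+c^2\{\|D\|_n^2/(2g_{\max})-o_p(1)\}$. Since $L(1/\omega;G_a)\ge c^2/C-2\log c-C$, we may also restrict attention to $c\le c_1$ for a fixed $c_1$.

Enlarge $[c_0,c_1]$, if necessary, so that it contains the population optima $\{\mathrm E(G_a/g)\}^{-1/2}$. Comparison with $f=v=0$ now shows that

$$
2\Phi_k(a)=1+\log N(G_a)+o_p(1),
$$

and that all minimizers satisfy

$$
\|D\|_n=o_p(1),\qquad L(1/\omega;G_a)=1+\log N(G_a)+o_p(1).
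\tag{A.7}
$$

The bound (A.2) for $\bar Q$ did not involve the mean classes. It therefore gives, uniformly on $\mathcal G$,

$$
Q_n(\gamma)-Q_n(\gamma_0)\le-c_*\kappa\|\gamma-\gamma_0\|^2+o_p(1).
\tag{A.8}
$$

**Step 2: The derivative of the profile.** Fix $k$ and an arbitrary sequence $\zeta_n'\to0$. Take $a_k=1$ and $a_j=t_j$ for $j\ne k$, with $\|t\|\le\zeta_n'$, so that $r=r_t$. Let $\phi(t)$ be the infimum defining $\Phi_k(a)$, restricted to $c\in[c_0,c_1]$. The two agree for all these $t$ with high probability.

The objective depends on the data only through $(x_i,r_{ti})_{i\le n}$. After $v$ is eliminated by weighted least squares, it is continuous in parameters that range over a compact set. The measurable maximum theorem therefore supplies a minimizer that is a jointly measurable function of $t$ and $(x_i,r_{ti})_{i\le n}$. Denote its weight and mean error by $\omega_t$ and $D_t$, and put

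$$
\xi_t=\omega_t(r_t+D_t)-r_t/\bar g_k.
$$

Since $0\le G_a-g_{k0}\le C\|t\|^2$, (A.7) makes $1/\omega_t$ a uniform $o_p(1)$-minimizer of $L(\cdot;g_{k0})$. Condition (A3) holds along every sequence of near-minimizers, and hence uniformly over them. With (A.6) and boundedness, this gives $\mathbb P_n(\omega_t-1/\bar g_k)^4=o_p(1)$. The Cauchy–Schwarz inequality and (A.7) then imply

$$
\sup_t\|\xi_t\|_n=o_p(1).
\tag{A.9}
$$

For fixed nuisance parameters, the objective is quadratic in $t$. With high probability, all its Hessians are bounded by a constant $\Lambda$. Thus $\phi(t)-\Lambda\|t\|^2/2$ is concave, and $s\mapsto\phi(st)$ is absolutely continuous. Wherever this function is differentiable, its derivative equals that of the objective at the selected minimizer, because that objective touches it from above. Hence

$$
\phi(t)-\phi(0)=\sum_{j\ne k}t_j\int_0^1\big\langle\omega_{st}(r_{st}+D_{st}),\ \delta_j+\varepsilon_j\big\rangle\,ds.
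\tag{A.10}
$$

**Step 3: The terms involving $\delta_j$.** Let $\Pi$ be the orthogonal projection onto the complement of $\mathcal V$ in $\mathbb R^n$. Define a symmetric matrix $M_g$ by

$$
\langle u,M_gu\rangle=\min_{v\in\mathcal V}\mathbb P_n\{(u-v)^2/g\}.
$$

Then $M_gu$ is the weighted least-squares residual divided by $g$. The definition also gives

$$
\Pi/g_{\max}\preceq M_g=\Pi M_g\Pi\preceq\Pi/g_{\min},\qquad \|M_g-M_{g'}\|\le C\|g-g'\|_\infty.
$$

Put $\lambda_n=\sqrt{s_n/n}\,\log n$. Apply (A.5) to the subspaces $M_{g'}\operatorname{span}(\delta_1,\dots,\delta_p,f_k^\circ,f')$ indexed by net points. Passing from the nets to the full classes gives

$$
|\langle\varepsilon_l,M_gu\rangle|\le O_p(\lambda_n)\|\Pi u\|_n+O_p(n^{-1}\log n).
\tag{A.11}
$$

This is uniform over $g\in\mathcal U$ and over linear combinations $u$ of $\delta_1,\dots,\delta_p$, $f_k^\circ$, and one $f\in\mathcal F_k$ whose coefficient has modulus at most $1/c_0$.

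Let $(c,f,g)$ belong to the selected minimizer. Write $\tilde D=a^\top\delta-f/c$ and $D^\circ=a^\top\delta-f_k^\circ$. By (A2), $\|\Pi D^\circ\|_n=O_p(b_n^\circ+\|t\|b_n)$. Comparing $f$ with $cf_k^\circ\in\mathcal F_k$, at the same $c$ and $g$, gives

$$
\langle\tilde D,M_g\tilde D\rangle\le\langle D^\circ,M_gD^\circ\rangle+2|\langle r_t,M_g\tilde D\rangle|+2|\langle r_t,M_gD^\circ\rangle|.
$$

Since $n^{-1}\log n\le\lambda_n^2$, (A.11) yields $\|\Pi\tilde D\|_n=O_p(b_n^\circ+\|t\|b_n+\lambda_n)$.

Now $\omega_t(r_t+D_t)=c^2M_g(r_t+\tilde D)$. Applying (A.11) with $u=\delta_j$, and then (A2), we obtain

$$
\langle\omega_t(r_t+D_t),\delta_j\rangle
=O_p\{b_n(b_n^\circ+\|t\|b_n+\lambda_n)+n^{-1}\log n\}
=o_p(n^{-1/2}+\|t\|).
\tag{A.12}
$$

**Step 4: The terms involving $\varepsilon_j$.** By the definition of $\xi_t$ and the law of large numbers,

$$
\langle\omega_t(r_t+D_t),\varepsilon_j\rangle=\mathbb P_n(\varepsilon_k\varepsilon_j/\bar g_k)+\tau_{kj}t_j+o_p(\|t\|)+\langle\xi_t,\varepsilon_j\rangle.
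\tag{A.13}
$$

By (A.9), there are positive constants $\mu_n\to0$ such that $\sup_t\|\xi_t\|_n\le\mu_n$ with high probability. Let $\tilde\xi_t=\xi_t\mathbf 1\{\|\xi_t\|_n\le\mu_n\}$. For each fixed $t$, this vector is a function of $(x_i,r_{ti})_{i\le n}$.

Use the jointly measurable versions of $q_t$ and $q_t'$ constructed in Appendix A.3. Then

$$
|\langle\tilde\xi_t,\varepsilon_j\rangle|\le\mu_n\big(C_1^{1/2}\|t\|+Z_{tj}\big),
$$

where

$$
Z_{tj}=\big(\|q_t\|_n-C_1^{1/2}\|t\|\big)_++\mu_n^{-1}|\langle\tilde\xi_t,\varepsilon_j-q_t\rangle|.
$$

The first summand vanishes at $t=0$. For $t\ne0$, it is at most $|\mathbb P_nq_t^2-\mathrm Eq_t^2|/(C_1^{1/2}\|t\|)$. By the fourth-moment bound in Lemma 1, its expectation is at most $n^{-1/2}$.

For the second summand, condition on $(x_i,r_{ti})_{i\le n}$. The vector $\tilde\xi_t$ is then fixed. The variables $\varepsilon_{ji}-q_{ti}$ are independent and centered, with variances at most $C+\max_i|q_{ti}'|$. The conditional second moment of this summand is therefore at most $(C+\max_i|q'_{ti}|)/n$. Lemma 1 gives

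$$
\mathrm E\max_i|q_{ti}'|\le\{n\mathrm E(q_t')^2\}^{1/2}\le C\sqrt n\|t\|.
$$

Consequently, $Z_t=\sum_{j\ne k}Z_{tj}$ satisfies

$$
\mathrm EZ_t\le Cn^{-1/2}(1+\sqrt n\|t\|)^{1/2}.
\tag{A.14}
$$

No measure of network complexity enters this bound.

Define the remainder

$$
R(t)=\phi(t)-\phi(0)-\sum_{j\ne k}\Big\{t_j\mathbb P_n(\varepsilon_k\varepsilon_j/\bar g_k)+\tfrac12\tau_{kj}t_j^2\Big\}.
$$

By (A.10), (A.12), and (A.13), with high probability and for all $\|t\|\le\zeta_n'$,

$$
|R(t)|\le o_p(1)\big(\|t\|^2+1/n\big)+\mu_n\|t\|\int_0^1Z_{st}\,ds.
\tag{A.15}
$$

**Step 5: Uniformity.** The conditioning in Step 4 changes with $t$, so (A.14) is only a pointwise bound. We use it on a sparse grid and interpolate.

Given any target radius tending to zero, let $\nu_m=2^mn^{-1/2}$ for $0\le m\le m_n$, where $\nu_{m_n}$ is the first term that exceeds the radius. Apply Steps 2–4 with $\zeta_n'=2\sqrt p\,\nu_{m_n}$. For a fixed positive integer $l$, set

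$$
\mathcal T_m=(\nu_m/l)\mathbb Z^{p-1}\cap[-2\nu_m,2\nu_m]^{p-1}.
$$

By (A.14) and Fubini's theorem,

$$
\mathrm E\sum_{m=0}^{m_n}\sum_{t\in\mathcal T_m}\frac{\|t\|}{\nu_m^2}\int_0^1Z_{st}\,ds\le C(4l+1)^{p-1}\sum_{m\ge0}2^{-m/2}.
$$

The right side does not depend on $n$. Since $\mu_n\to0$, (A.15) implies

$$
X_n:=\max_m\max_{t\in\mathcal T_m}|R(t)|/\nu_m^2=o_p(1).
$$

The function $R(t)-\Lambda\|t\|^2/2$ is concave. Writing a point as a convex combination of the vertices of its grid cell gives

$$
R(t)\ge-(X_n+\Lambda p/l^2)\nu_m^2\qquad\text{on }[-2\nu_m,2\nu_m]^{p-1}.
$$

For $t\in[-\nu_m,\nu_m]^{p-1}$, let $t^\circ$ be a nearest point of $\mathcal T_m$. Concavity at the midpoint $t^\circ$ gives

$$
R(t)\le2R(t^\circ)-R(2t^\circ-t)+\Lambda\|t-t^\circ\|^2\le(3X_n+2\Lambda p/l^2)\nu_m^2.
$$

For the smallest $m$ with $\|t\|_\infty\le\nu_m$, we have $\nu_m^2\le4\|t\|^2+1/n$. Letting first $n\to\infty$ and then $l\to\infty$ proves that

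$$
R(t)=o_p(\|t\|^2+1/n)
\tag{A.16}
$$

uniformly on every shrinking neighborhood of zero.

**Step 6: Conclusion.** Write $\phi_k$ for the function $\phi$ of equation $k$, and let $t_k=(t_{kj})_{j\ne k}$ be as in (A.3). The scaling identity for $\Phi_k$ gives, with high probability,

$$
Q_n(\gamma_0+h)-Q_n(\gamma_0)=\log\frac{\det A}{\prod_kA_{kk}}-\sum_k\{\phi_k(t_k)-\phi_k(0)\}.
$$

Substituting (A.3) and (A.16), and using $\mathbb P_n(\varepsilon_k\varepsilon_j/\bar g_k)=O_p(n^{-1/2})$, proves (ii).

Under (A3), the argument for (A.4) gives $\tau_{kj}\tau_{jk}\ge(1+\kappa)^2-o(1)$. The $\tau_{kj}$ are bounded, and $\|T(h)\|$ is uniformly comparable to $\|h\|$. This proves the eigenvalue bounds for $I_\gamma$.

For (i), let $\zeta_n\to0$ so slowly that the remainder in (A.8) is $o_p(\zeta_n^2)$. Use (A.8) when $\|h\|>\zeta_n$. When $\|h\|\le\zeta_n$, use (ii) and $S_n=O_p(1)$.

For (iii), part (i) gives $\hat h:=\hat\gamma-\gamma_0=O_p(n^{-1/2})$. By (D1), $h^*=n^{-1/2}I_\gamma^{-1}S_n$ is feasible with high probability. Comparing (ii) at $\hat h$ and $h^*$ gives $(\hat h-h^*)^\top I_\gamma(\hat h-h^*)=o_p(1/n)$. This proves the linear representation and shows that

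$$
2n\{Q_n(\hat\gamma)-Q_n(\gamma_0)\}=S_n^\top I_\gamma^{-1}S_n+o_p(1).
$$

If $\bar g_k=g_{k0}$ for all $k$, conditional independence gives

$$
\operatorname{Var}(h^\top S_n)=\sum_{k<j}\mathrm E\Big\{g_{k0}g_{j0}\Big(\frac{T_{kj}(h)}{g_{k0}}+\frac{T_{jk}(h)}{g_{j0}}\Big)^2\Big\}=h^\top I_\gamma^*h.
$$

The summands of $S_n$ have uniformly bounded fourth moments. Lyapunov's central limit theorem gives both limits. ∎

### A.5 Proof of Corollary 2

The networks are Lipschitz in their weights, with a constant that is polynomial in $n$. Hence $s_n=O(W_n\log n)$, and (A1) holds.

Taylor approximation on each cell gives $b_n=O\{(\log n/n)^{\alpha/J}\}$ under any covariate distribution. Take $f_k^\circ=0$ and $b_n^\circ=b_n$. Then (A2) follows from $\alpha>J/4$ and $\theta<2\alpha/J$.

One-hidden-layer $\tanh$ networks are dense in $C([0,1]^J)$ and in $L^1$ of every finite measure [21]. Apply this to the inverse softplus of $\max(g_{k0}-g_{\min},\epsilon)$, and let $\epsilon\downarrow0$. Since the link is Lipschitz and takes values in $[g_{\min},g_{\max}]$, we obtain $\Delta_k\to0$. For uniformly Lipschitz variances, the approximation is uniform by the Arzelà–Ascoli theorem.

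Finally, the ratios $\rho_{jk}$ are uniformly bounded, so $\vartheta_{jk}\ge\operatorname{Var}(\log\rho_{jk})/C$. Thus (A3) holds with $\bar g_k=g_{k0}$. ∎

### A.6 Proof of Proposition 2

The condition on $r$ allows us to choose $\mu$ with $2-2r<\mu<rJ/(2\alpha)$. Let $x$ be uniform on the centers of $m\asymp n^\mu$ congruent cubes that partition $[0,1]^J$. Put $\beta=2n^{-r}$.

Under the first hypothesis, let

$$
\gamma_{12}=0,\quad \gamma_{21}=\beta,\quad f_0=0,\quad g_{10}=1,\quad g_{20}=2+x_1.
$$

Under the second, let

$$
\gamma=0,\quad g_{10}=1-\beta,\quad g_{20}=2+x_1+\beta^2-\beta.
$$

Here the two means equal a common random function. It is a sum of rescaled smooth bumps, one inside each cube, whose values at the centers are independent $\mathcal N(0,\beta)$ variables. With probability tending to one, its Hölder norm is at most $C(\beta\log m)^{1/2}m^{\alpha/J}=o(1)$. Conditioning the prior on this event changes the mixture by $o(1)$ in total variation, so we may use the unconditioned prior.

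Given the covariates, the outcomes are centered Gaussian vectors in $\mathbb R^{2n}$ under both hypotheses. Their covariance matrices $\Sigma_0$ and $\Sigma_1$ have the same diagonal blocks,

$$
\begin{pmatrix}1&\beta\\\beta&2+x_{i1}+\beta^2\end{pmatrix}.
$$

They differ only in the blocks $(i,i')$ with $i\ne i'$ and $x_i=x_{i'}$, where every entry of the difference is $\beta$.

For large $n$, both matrices dominate $\mathrm{Id}/2$, and $\Sigma_0\preceq4\,\mathrm{Id}$. The eigenvalues $\lambda$ of $\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}$ are therefore at least $1/8$. The conditional Kullback–Leibler divergence is

$$
\tfrac12\sum_\lambda(\lambda-1-\log\lambda)\le C\|\Sigma_1-\Sigma_0\|_F^2.
$$

Its expectation is at most $C\beta^2n^2/m$, which tends to zero. By Pinsker's inequality, the total variation distance between the two hypotheses tends to zero. Their coefficients differ by $2n^{-r}$. For any estimator, the two probabilities of an error of at least $n^{-r}$ must therefore sum to at least $1-o(1)$. ∎
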